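# Heavy-Tailed Flow Matching Transport for Quasi-Monte Carlo Integration without Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow Matching (FM) defines a transport map from a simple source to a complex target, and it is natural to push quasi-Monte Carlo (QMC) points through this map. Existing error analyses assume that a learned velocity field has bounded derivatives and remove its bias by importance sampling. They leave open whether the exact map, which training tries to reproduce, is compatible with QMC. We show that the answer depends on the source. For a multivariate Student source, or an anisotropic version of it, the exact map satisfies Owen's boundary growth condition for a broad class of smooth targets in every dimension. The class contains all nondegenerate finite Gaussian mixtures and the banana distribution. The equal-weight estimator is then unbiased, with root mean square error $n^{-1}(\log n)^{O(1)}$. No assumption on the velocity field and no early stopping are needed, and solver and learning errors are amplified only by logarithmic factors. For Gaussian and logistic sources the corresponding statement is false: for every $\eta>0$, there is a mixture of two Gaussians in the plane whose mean is estimated by scrambled Sobol' points with error at least $n^{-3/4-\eta}$.

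## 1. Introduction

Many problems in statistics and physics require an expectation $\mu=\mathbb E_{X\sim\pi}[f(X)]$ under a complicated distribution $\pi$ on $\mathbb R^d$. Monte Carlo with $n$ samples has error of order $n^{-1/2}$. QMC and randomized QMC (RQMC) can come close to $n^{-1}$, but their points lie in the unit cube [1, 2]. To use them, one needs a map $\tau$ that sends the uniform distribution to $\pi$ and keeps $f\circ\tau$ regular. The usual criterion is Owen's boundary growth condition [3].

Flow Matching [4, 5, 6] is an attractive way to obtain such a map, because its velocity field is a conditional expectation and can be learned by regression. Andral [7] combined flows with RQMC empirically. Liu [8] designed parametric transports that obey Owen's condition, and Du and He [9] analyzed self-normalized estimators. Zeng and Chen [10] proved the rate $n^{-1+\varepsilon}$ for importance sampling with a logistic source and an Euler-discretized FM network. Chen and Yu [11] obtained an analogous result for diffusion models.

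The last two results assume derivative bounds on a fixed network. A bounded field, as in [10], preserves the logistic tails, so it cannot be exact even for a Gaussian target. Zeng and Chen list the optimal velocity field, other solvers and the dependence on the number of steps as open directions. Klebanov and Sullivan [12] constructed a different, exact ODE transport to mixtures, and left open which integrands retain the QMC rate under it.

Regularity of exact flows is best understood for a Gaussian source. Lipschitz bounds are known for strongly log-concave targets, certain perturbations of them, and Gaussian convolutions of compactly supported measures [13, 14, 15, 16]. These hypotheses exclude mixtures whose components spread in different directions. Student sources have been used in generative modeling in [17, 18]. For such sources, Guan, Balasubramanian and Ma [19] bound the Lipschitz constant of the velocity by $O((1-t)^{-2})$, and their sampling bound is exponential in this quantity. Zhou, Zheng, Chen and Li [20] bound the total variation error of an early-stopped Euler sampler. Neither result controls the derivatives of the terminal map.

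In this paper we study the exact FM map up to the terminal time. There are three contributions. First, for a source with polynomial tails, we prove that all derivatives of the map decay at the scale-invariant rate, up to logarithms (Theorem 13). The target need only be smooth, with a potential that increases outward at infinity. Consequently FM-QMC, with equal weights and no density or Jacobian evaluations, has root mean square error (RMSE) $n^{-1}(\log n)^{O(1)}$ (Theorem 14). This covers all three test distributions of [10]. Second, with $O(N)$ Runge–Kutta steps of order $p$ and a velocity error $\varepsilon$, the RMSE is $n^{-1}+N^{-p}+\varepsilon$ up to logarithms (Theorem 15). The learned field need not even be continuous. Third, the rate fails for the exact map from Gaussian, logistic and other product sources with Weibull-type tails (Theorem 18). With these sources, even perfect training does not give the unweighted estimator a near-$1/n$ error.

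The mechanism is geometric. From a light-tailed source, a remote particle is pulled toward one of the ridges of the target, and neighboring particles can be pulled toward different ridges. From a heavy-tailed source, it travels inward until the target density overtakes the noise density, and then stops. It never crosses a deep valley. The stopping is abrupt, and we control it by a change of time along trajectories.

Section 2 collects background, and Section 3 defines the transport. Section 4 reduces the QMC rate to a derivative estimate, which Section 5 proves. Section 6 gives the lower bound, and Section 7 concludes.

## 2. Background

### 2.1. Quasi-Monte Carlo and randomized quasi-Monte Carlo

By an *RQMC point set* we mean random points $u^{(1)},\dots,u^{(n)}$, $n\ge3$, each uniform on $(0,1)^d$, whose star discrepancy satisfies $D_n^*\le Cn^{-1}(\log n)^d$ almost surely. Scrambled Sobol' nets are an example [1, 2]. Write
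$$\hat I_n(h)=\frac1n\sum_{i=1}^n h(u^{(i)}).$$
The Koksma–Hlawka inequality [1] bounds $|\hat I_n(h)-\int h|$ by $V_{\rm HK}(h)D_n^*$.

For $\mathfrak u\subseteq\{1,\dots,d\}$, let $\partial^{\mathfrak u}=\prod_{j\in\mathfrak u}\partial/\partial u_j$. If these derivatives are continuous on a closed box, the Hardy–Krause variation on that box is at most $\sum_{\mathfrak u\neq\emptyset}\int|\partial^{\mathfrak u}h|\,du_{\mathfrak u}$. In each integral the other coordinates are fixed at their upper endpoints.

### 2.2. Growth condition

Put $\bar u_j=\min(u_j,1-u_j)$. Owen's condition, in the form used in [10], requires for every $B>0$ that
$$|\partial^{\mathfrak u}h(u)|\le C_B\prod_{j=1}^d\bar u_j^{-B-\mathbf 1\{j\in\mathfrak u\}}.$$
We will verify the stronger estimate
$$|\partial^{\mathfrak u}h(u)|\le C\Big(1+\sum_{j=1}^d\log\frac1{\bar u_j}\Big)^{C}\prod_{j\in\mathfrak u}\bar u_j^{-1}\qquad\text{for all }\mathfrak u\subseteq\{1,\dots,d\}.\tag{1}$$

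### 2.3. Flow Matching

Let $Z\sim\rho$ and $X\sim\pi$ be independent, and let $X_t$ interpolate between them. The standard choice is the straight line $X_t=(1-t)Z+tX$. The *exact velocity* is $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$. The density of $X_t$ solves the continuity equation with this velocity. Hence, if $v$ is continuously differentiable in $x$ and trajectories do not explode, the flow of $v$ pushes $\rho$ to the law of $X_t$ [4, 5, 6].

The *exact FM map* $T$ is the pointwise limit of this flow as $t\to1$. Whenever it exists, $T_\#\rho=\pi$.

## 3. Transport maps for QMC with heavy-tailed flow matching

Fix $\nu>0$ and positive integers $a_1,\dots,a_d$. Put
$$A=\operatorname{diag}(a_j),\qquad r^A=\operatorname{diag}(r^{a_j}),\qquad \kappa=2\operatorname{lcm}(a_1,\dots,a_d),\qquad\beta=\nu+\sum_ja_j,$$
$$\|x\|=\Big(\sum_jx_j^{\kappa/a_j}\Big)^{1/\kappa},\qquad\langle x\rangle=(1+\|x\|^\kappa)^{1/\kappa}.$$
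The Euclidean norm is denoted by $|x|$. We have $\|r^Ax\|=r\|x\|$, $\|x+y\|\le\|x\|+\|y\|$ and $\langle x+y\rangle\le\langle x\rangle+\|y\|$. Also $\langle x\rangle\le C(1+|x|)$ and $|x|\le C\langle x\rangle^\kappa$. For a multi-index $\lambda$, let $[\lambda]=\sum_ja_j\lambda_j$.

We use the source and interpolation
$$\rho(z)\propto\langle z\rangle^{-\beta},\qquad X_t=(1-t)^AZ+t^AX.\tag{2}$$
The main case is $A=I$. Then (2) is straight-line FM from a scaled multivariate Student distribution with $\nu$ degrees of freedom. Other choices of $A$ accommodate curved targets. The regression target $\dot X_t$ has finite variance for the targets below if $\nu>2\max_ja_j$, but the proofs allow every $\nu>0$.

It is convenient to rescale space and time. Let $1+s=t/(1-t)$ for $t\le\frac12$, and $e^s=t/(1-t)$ for $t\ge\frac12$. Set $Y_s=\max(t,1-t)^{-A}X_t$ and $m(s,x)=\mathbb E[X\mid Y_s=x]$. The interpolation and its exact velocity $b$ become
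$$\begin{aligned}Y_s&=Z+(1+s)^AX,& b&=A(1+s)^{A-I}m,&&-1\le s\le0,\\ Y_s&=X+e^{-sA}Z,& b&=A(m-x),&&s\ge0.\end{aligned}\tag{3}$$
The two intervals are treated separately at $s=0$. The rescaling is the identity at both ends, so
$$T(z)=\lim_{s\to\infty}x(s),\qquad\text{where }\dot x=b(s,x),\quad x(-1)=z.$$

It remains to map the cube to the source. Let $\beta_j=\nu+a_1+\dots+a_j$, and let $g_j$ be the quantile function of the density proportional to $(1+w^{\kappa/a_j})^{-\beta_j/\kappa}$ on $\mathbb R$. Define
$$r_j(u_j)=\big(1+g_j(u_j)^{\kappa/a_j}\big)^{1/\kappa},\qquad G_j(u)=g_j(u_j)\prod_{i<j}r_i(u_i)^{a_j}.$$
This is sequential conditional sampling. For $A=I$ it needs only univariate Student quantiles. The transport is $\tau=T\circ G$, and the *FM-QMC estimator* is $\hat I_n(f\circ\tau)$.

## 4. Convergence analysis for general transport maps

In Sections 4 and 5, positive constants $c,C$ may depend on $d,A,\nu,\pi,f$, the order of a derivative, the discrepancy constant and the solver. They never depend on $x,z,u,s,n$ or $N$. We write
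$$L=L(z)=2+\log\langle z\rangle.$$
Since $L\ge2$, constant factors can be absorbed into $L^C$.

### 4.1. Assumptions

**Assumption 1 (Integrand).** The function $f$ is $C^d$, and its derivatives of order $0,\dots,d$ grow at most polynomially.

**Assumption 2 (Target).** The density $\pi=e^{-V}$ has a mean $\bar x$. The potential $V$ is smooth, and each of its derivatives grows at most polynomially. There are $c,\alpha>0$ such that, outside a bounded set,
$$A(x-\bar x)\cdot\nabla V(x)\ge c\big(|x|^\alpha+|\nabla V(x)|\big).\tag{4}$$

**Assumption 3 (Transport growth).** The map $T$ is $C^d$ and satisfies
$$|\partial^\lambda T(z)|\le L(z)^C\langle z\rangle^{-[\lambda]}\tag{5}$$
for all $z$ and all $|\lambda|\le d$.

Condition (4) is close to the tail conditions used for Metropolis algorithms [21]. It puts no restriction on the number or depth of the modes in a bounded region.

**Proposition 4 (Examples).** *Assumption 2 holds in the following cases.*

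1. *$A=I$, and $\pi$ is a finite mixture of densities $e^{-V_i}$ with $V_i$ smooth and convex and with polynomially bounded derivatives. This includes Gaussian mixtures with arbitrary positive definite covariances.*
2. *$A=I$, $V$ is smooth with polynomially bounded derivatives, and for some $p>0$ we have $x\cdot\nabla V\ge c|x|^p$ and $|\nabla V|\le C|x|^{p-1}$ at infinity.*
3. *$A=\operatorname{diag}(1,2)$, and $\pi$ is a banana distribution: $V=x_1^2/2+y^2/(2c_1^2)+\mathrm{const}$, where $y=x_2-c_2x_1^2-c_3$.*

*Proof.* In case 1, each $V_i$ grows at least linearly. For large $x$ and $|w-\bar x|\le1$, convexity gives $(x-w)\cdot\nabla V_i(x)\ge V_i(x)-V_i(w)\ge c|x|$. Taking $w=\bar x+\nabla V_i/|\nabla V_i|$ yields
$$(x-\bar x)\cdot\nabla V_i\ge c|x|+|\nabla V_i|.$$
Since $\nabla V$ is a convex combination of the $\nabla V_i$, (4) follows. The ratios $\partial^\lambda\pi/\pi$ are polynomially bounded, and hence so are the derivatives of $V$.

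Case 2 is immediate. In case 3, $\bar x_1=0$, and the left side of (4) equals $x_1^2+2y(y+c_3-\bar x_2)/c_1^2$. Meanwhile $|x|+|\nabla V|\le C(1+x_1^2+y^2)$. ∎

**Remark 5.** Some condition like (4) is needed for every source. For $d=1$, an increasing transport $\tau$ is the quantile function of $\pi$. Take $V=x^2(2+\sin x)+\mathrm{const}$. At large $x$ with $\sin x=1$, the density is of order $e^{-3x^2}$ and the tail mass is $e^{-(1+o(1))x^2}$. There $\tau'(u)=(1-u)^{-3+o(1)}$, which violates Owen's condition.

### 4.2. Growth analysis of the base transformation

**Proposition 6.** *The map $G$ pushes the uniform distribution to $\rho$. With $z=G(u)$,*
$$|\partial^{\mathfrak u}G_j(u)|\le C\langle z\rangle^{a_j}\prod_{i\in\mathfrak u}\bar u_i^{-1},\qquad L(z)\le C\Big(1+\sum_i\log\frac1{\bar u_i}\Big).$$

*Proof.* By induction, $1+\sum_{i\le j}z_i^{\kappa/a_i}=(r_1\cdots r_j)^\kappa$, so $\langle z\rangle=r_1\cdots r_d$. The triangular map $(g_1,\dots,g_d)\mapsto z$ has Jacobian $\prod_ir_i^{\beta-\beta_i}$. It therefore pulls the density $\langle z\rangle^{-\beta}$ back to $\prod_ir_i^{-\beta_i}$, which proves the first claim.

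The density defining $g_i$ has power tails. Its smaller tail mass at $w$ is thus comparable to $1+|w|$ times the density. It follows that $|g_i'|\le C(1+|g_i|)/\bar u_i$, and hence
$$|g_i|\le r_i^{a_i},\qquad|g_i'|\le Cr_i^{a_i}/\bar u_i,\qquad|(\log r_i)'|\le C/\bar u_i.$$
Both estimates follow, because $G_j$ is a product of univariate functions and $r_i(1/2)=1$. ∎

### 4.3. General convergence theorem

Let $\Pi$ clip each coordinate to $[n^{-4},1-n^{-4}]$. The truncation argument below follows Owen [3].

**Theorem 7.** *Suppose that Assumptions 1 and 3 hold and that $T_\#\rho=\pi$. Then $h=f\circ T\circ G$ satisfies (1). For any RQMC point set, both $\hat I_n(h)$ and $\hat I_n(h\circ\Pi)$ estimate $\mu$ with RMSE at most $Cn^{-1}(\log n)^C$.*

*Proof.* By the Faà di Bruno formula, $F=f\circ T$ also satisfies (5). Each term of $\partial^{\mathfrak u}(F\circ G)$ has the form $(\partial^\lambda F)(z)\prod_l\partial^{\mathfrak u_l}G_{j_l}$, where the $\mathfrak u_l$ partition $\mathfrak u$ and $\sum_la_{j_l}=[\lambda]$. By Proposition 6 the powers of $\langle z\rangle$ cancel, and (1) follows.

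The variation of $h\circ\Pi$ equals that of $h$ on the clipped box. By (1) this is at most $C(\log n)^C$, so Koksma–Hlawka applies. The functions $h$ and $h\circ\Pi$ are bounded in $L^4$ uniformly in $n$, and they differ on a set of measure at most $2dn^{-4}$. Hölder's inequality gives $\|h-h\circ\Pi\|_{L^2}\le C/n$. Since each point is uniform, this also bounds the difference of the two estimators in $L^2$, as well as the difference of the two integrals. ∎

## 5. Growth condition verification for the exact flow matching map

Assumption 2 is in force throughout this section.

### 5.1. Setup and definitions

Integrating (4) along the curves $r\mapsto\bar x+e^{-rA}(x-\bar x)$ gives $V(x)\ge c|x|^\alpha-C$. Therefore
$$\pi(w)\le Ce^{-c\langle w\rangle^\alpha},\qquad|\partial^\lambda\pi(w)|\le C\langle w\rangle^C\pi(w).\tag{6}$$

For $s\ge0$, put $\sigma=e^{-s}$ and $k_\sigma(y)=(\sigma^\kappa+\|y\|^\kappa)^{-\beta/\kappa}$. The density of $\sigma^AZ$ is a fixed constant times $\sigma^\nu k_\sigma$. Thus $b=-W/P$, where
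$$P(s,x)=\int k_\sigma(x-w)\pi(w)\,dw,\qquad W(s,x)=\int A(x-w)\,k_\sigma(x-w)\pi(w)\,dw.$$
The kernel is smooth away from $(\sigma,y)=(0,0)$. It is homogeneous of degree $-\beta$ under $(\sigma,y)\mapsto(r\sigma,r^Ay)$, and $\partial_s=-\sigma\partial_\sigma$ preserves this property. This gives the first of the bounds
$$|\partial_s^i\partial^\lambda k_\sigma(y)|\le C(\sigma+\|y\|)^{-[\lambda]}k_\sigma(y),\qquad P(s,x)\ge c\langle x\rangle^{-\beta}.\tag{7}$$
The second follows by restricting the integral to $\|w\|\le1$.

We measure a vector at $x$ by $|\xi|_x=|\langle x\rangle^{-A}\xi|$. Let $B_k(s,x)$ be the norm of the $k$-linear map $D_x^kb(s,x)$ with respect to $|\cdot|_x$. It is comparable to
$$\max_{j,\ |\lambda|=k}\langle x\rangle^{[\lambda]-a_j}|\partial^\lambda b_j(s,x)|.$$

### 5.2. Estimates for the velocity field

The first lemma quantifies an observation of [19]: under a heavy-tailed source, a remote value of the interpolation says little about $X$.

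**Lemma 8 (Far field).** *If $-1\le s\le0$, or if $s\ge0$ and $\langle x\rangle\ge(1+s)^{2/\alpha}$, then*
$$|\partial_s^i\partial^\lambda m(s,x)|\le C\langle x\rangle^{-[\lambda]}\qquad\text{for all }i\ge0\text{ and all }\lambda.$$

*Proof.* By Bayes' formula, $m$ is a ratio of two integrals, and the denominator is at least $c\langle x\rangle^{-\beta}$. By the quotient rule, it suffices to bound $\partial_s^i\partial^\lambda$ of each integral by $C\langle x\rangle^{-\beta-[\lambda]}$.

For $s\le0$ the kernel is $k_1(x-(1+s)^Aw)$. The ratio $\langle x-(1+s)^Aw\rangle/\langle x\rangle$ lies between $(2\langle w\rangle)^{-1}$ and $2\langle w\rangle$. Derivatives in $s$ produce spatial derivatives times polynomials in $w$. The bound follows from (7), since $\pi$ has all moments.

For $s\ge0$, first consider $\|w\|\le\|x\|/2$. There $\sigma+\|x-w\|\ge c\langle x\rangle$; when $\|x\|\le1$, this uses that the hypothesis bounds $s$. So (7) gives the required bound on this region. The remaining $w$ contribute at most $Ce^{(\beta+[\lambda])s-c\langle x\rangle^\alpha}$. This is small enough because $s\le\langle x\rangle^{\alpha/2}$. ∎

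For the next two lemmas, fix a length $\ell=\ell(x)=c\langle x\rangle^{-C}\le1$ such that
$$\ell\sup_{|w-x|\le1}|\nabla V(w)|\le\langle x\rangle^{-\kappa}.\tag{8}$$
Define the *near region* $\mathcal N=\{w:|w-x|\le\ell\}$ and the *bulk* $\mathcal B=\{w:\|w\|\le\|x\|/2\}$. They are disjoint for large $x$. On $\mathcal N$ we have $e^{-1}\le\pi(w)/\pi(x)\le e$.

Where $|w-x|\ge\ell/2$, the kernel and its derivatives are at most $C\langle x\rangle^C$, uniformly in $s$. By (6), the part of this set outside $\mathcal B$ contributes $O(\langle x\rangle^{-M})$, for every $M$, to each integral below. We call such contributions *negligible*.

**Lemma 9 (Global estimates).** *For all $s\ge0$ and $x\in\mathbb R^d$:*

*(a) $|\partial_s^i\partial^\lambda P|\le C\langle x\rangle^CP$ and $|\partial_s^i\partial^\lambda b|\le C\langle x\rangle^C(1+P)^{-1/(\beta+1)}$.*

*(b) $|b|_x\le C$, $\ |\partial_sP|\le\beta P$, $\ |\partial_sW|\le C\sigma P$, and $|\partial_jW_i|\le C\langle x\rangle^{a_i-a_j}P$.*

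*(c) $P\ge c\langle x\rangle^{-C}\sigma^{-\nu}\pi(x)$.*

*Proof.* If $\|w\|\ge2\langle x\rangle$, then $k_\sigma(x-w)\le\langle x\rangle^{-\beta}\le CP$. Hence, for each $p\ge0$,
$$\mathbb E[\langle X\rangle^p\mid Y_s=x]\le C_p\langle x\rangle^p.\tag{9}$$

(a) In the convolutions, put the spatial derivatives on $\pi$ and the time derivatives on the kernel. The bound for $P$ follows from (6), (7) and (9). For $W$, split the integral at $\|x-w\|=r\le1$ to obtain
$$|\partial_s^i\partial^\lambda W|\le C\int|x-w|\,k_\sigma(x-w)\langle w\rangle^C\pi(w)\,dw\le C\langle x\rangle^C(rP+r^{-\beta}).$$
Take $r=(1+P)^{-1/(\beta+1)}$, use $1/P\le C\langle x\rangle^\beta$, and apply the quotient rule.

(b) The bound on $b$ follows from (9). Next,
$$\partial_sk_\sigma(y)=\frac{\beta\sigma^\kappa}{\sigma^\kappa+\|y\|^\kappa}\,k_\sigma(y),\qquad\frac{|y_i|\,\sigma^\kappa}{\sigma^\kappa+\|y\|^\kappa}\le\sigma^{a_i}\le\sigma.$$
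These give the bounds on the two time derivatives.

The last bound follows from the proof of (a) when $x$ is bounded. For large $x$, write
$$\partial_jW_i=a_i\int y_ik_\sigma(y)\,(\partial_j\pi)(x-y)\,dy.$$
Insert a smooth cutoff $\chi(y/\ell)$ that equals one for $|y|\le\ell/2$ and zero for $|y|\ge\ell$. By (8), the part containing $\chi$ is at most $C\langle x\rangle^{-\kappa}P$, and $\kappa\ge a_j$. In the part containing $1-\chi$, integrate by parts. By (7), the bulk contributes at most $C\langle x\rangle^{a_i-a_j-\beta}\le C\langle x\rangle^{a_i-a_j}P$. The rest is negligible.

(c) The near region contributes at least
$$c\,\pi(x)\sigma^{-\nu}\,\mathbb P(|\sigma^AZ|\le\ell)\ge c\,\pi(x)\sigma^{-\nu}\,\mathbb P(|Z|\le\ell)\ge c\,\pi(x)\sigma^{-\nu}\ell^d.\qquad∎$$

Lemmas 8 and 9(b) show that $\log\langle x(s)\rangle$ has a bounded derivative. Trajectories therefore exist for all $s$.

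**Lemma 10 (Direction of motion).** *Let $\theta=\min(1,\nu)/\kappa$ and $q=q(s,x)=\mathbb P(X\notin\mathcal N\mid Y_s=x)$. There is $R_0\ge1$ such that, for $s\ge0$ and $\|x\|\ge R_0$,*
$$b\cdot\nabla\log\|x\|\le-\frac q2+C\sigma^\theta,\qquad b\cdot\nabla V\le C\sigma^\theta|\nabla V|,\qquad1-q\le C\langle x\rangle^\beta\sigma^{-\nu}\pi(x).$$

*Proof.* The third bound follows from $\int k_\sigma=C\sigma^{-\nu}$ and (7).

For the other two, write $b=-qA(x-\bar m)+b_{\mathcal N}$. Here $\bar m=\mathbb E[X\mid Y_s=x,\ X\notin\mathcal N]$, and $b_{\mathcal N}$ is the contribution of $\mathcal N$. Since $\pi$ is comparable to $\pi(x)$ on $\mathcal N$ and $\ell\le1$,
$$|b_{\mathcal N}|\le C\,\mathbb E\big[|\sigma^AZ|^\theta\ \big|\ |\sigma^AZ|\le\ell\big]\le C\,\mathbb E|\sigma^AZ|^\theta\le C\sigma^\theta.$$
The moment is finite because $\theta\max_ja_j<\nu$.

On $\mathcal B$, the function $\|x\|^\beta k_\sigma(x-w)$ is bounded by $2^\beta$. For fixed $w$ it tends to one as $x\to\infty$, uniformly in $\sigma\le1$. The complement of $\mathcal N\cup\mathcal B$ is negligible. By dominated convergence, $\bar m\to\bar x$ uniformly in $s$. Thus (4) gives $A(x-\bar m)\cdot\nabla V\ge0$ for large $x$, which proves the second bound.

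Finally, homogeneity gives
$$Ax\cdot\nabla\log\|x\|=1,\qquad\big|\nabla\log\|x\|\big|\le C/\|x\|\quad\text{for }\|x\|\ge1.\tag{10}$$
So $A(x-\bar m)\cdot\nabla\log\|x\|\ge\frac12$ for large $x$, which proves the first bound. ∎

### 5.3. Proof of the growth condition

Fix $z$, and let $x(s)$ be its trajectory. We first show that it enters a ball of radius $L^C$ and then comes to rest quickly.

**Theorem 11 (Value growth).** *There is $s_1\in[0,CL]$ with the following properties.*

*(a) On $[-1,0]$, $\langle x(s)\rangle\asymp\langle z\rangle$. On $[0,s_1]$, $\langle x(s)\rangle\asymp e^{-s}\langle z\rangle$. On $[0,s_1)$, $\langle x(s)\rangle\ge2(1+s)^{2/\alpha}$.*

*(b) For $s\ge s_1$,*
$$\langle x(s)\rangle\le L^C,\qquad e^{-s}\le L^C/\langle z\rangle,\qquad P(s,x(s))\ge L^{-C}e^{\nu(s-s_1)}.$$

*Proof.* By Lemma 8, $|x(s)-z|\le C$ on $[-1,0]$. In particular $\log\langle x(0)\rangle\le C_1L$. Put $\Lambda=ML^{2/\alpha}$, where $M\ge R_0$ is a large constant, and let $s_1$ be the first $s\ge0$ with $\|x(s)\|\le\Lambda$.

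For $0\le s<\min(s_1,2C_1L)$, the choice of $M$ ensures that $\|x(s)\|\ge2(1+s)^{2/\alpha}$. Lemma 8 and (10) then give
$$\frac d{ds}\log\|x\|=-1+O(\|x\|^{-1})\le-\frac12.$$
Hence $s_1\le2C_1L$ and $\int_0^{s_1}\|x\|^{-1}ds\le C$. Integrating the displayed equality proves (a). It also gives $e^{-s_1}\langle z\rangle\le C\Lambda$, which is the second bound in (b).

After time $s_1$, the first inequality of Lemma 10 shows that $\log\|x\|$ exceeds $\log\Lambda$ by at most $C\int_0^\infty e^{-\theta s}ds$. This is the first bound in (b).

By the second inequality of Lemma 10, the total increase of $V(x(s))$ over times $s\ge s_1$ with $\|x\|\ge R_0$ is at most
$$L^Ce^{-\theta s_1}\le L^C\langle z\rangle^{-\theta}\le C.$$
On $\|x\|\le R_0$ we have $V\le\min V+C$. Consequently
$$\pi(x(s'))\ge c\,\pi(x(s))\qquad\text{whenever }s_1\le s\le s'.\tag{11}$$

While $\|x\|\ge R_0$ and $q\ge\frac12$, the quantity $\log\|x\|$ decreases at rate at least $\frac14$, up to a bounded total error. Hence, at some $s_*\in[s_1,s_1+C\log L]$, either $\|x\|\le R_0$ or $q\le\frac12$. In both cases
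$$\pi(x(s_*))\ge L^{-C}e^{-\nu s_*},$$
by positivity of $\pi$ or by the third inequality of Lemma 10. Together with (11) and Lemma 9(c), this proves the bound on $P$ for $s\ge s_*$. On $[s_1,s_*]$ that bound follows from (7). ∎

These estimates extend to a tube around the trajectory. Let
$$\mathcal T_s=\{y:|y-x(s)|_{x(s)}\le\varrho\},\qquad\varrho=L^{-C}.$$
For a large enough exponent, $\frac12\le\langle y\rangle/\langle x(s)\rangle\le2$ in the tube. For $s\ge s_1$ we also have $P(s,y)\asymp P(s,x(s))$ there, because $|\nabla\log P|\le L^C$. Lemma 9(a) therefore gives
$$\sup_{y\in\mathcal T_s}B_k(s,y)\le L^Ce^{-c(s-s_1)}\qquad(s\ge s_1,\ k\ge0).\tag{12}$$
For $k\ge2$, Lemma 8 bounds the same supremum by $C$ on $[-1,0]$ and by $C/\langle x(s)\rangle$ on $[0,s_1)$. Hence
$$\int_{-1}^\infty\sup_{y\in\mathcal T_s}B_k(s,y)\,ds\le L^C\qquad(k\ge2).\tag{13}$$

For $k=1$, inserting (12) into Grönwall's inequality would give a factor $\exp(L^C)$, which is too large. Instead, we regard trajectories as field lines of $(-W,P)$ in $(x,s)$-space, a viewpoint familiar from Poisson flows [17]. We then linearize that field without normalizing it.

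**Proposition 12 (Linearized flow).** *Every solution of $\dot\xi=D_xb(s,x(s))\xi$ satisfies*
$$|\xi(s')|_{x(s')}\le L^C|\xi(s)|_{x(s)}\qquad\text{for all }-1\le s\le s'.$$

*Proof.* By (12), we can choose $s_2=s_1+C\log L$ so that the Euclidean norm of $D_xb$ along the trajectory is at most $e^{-c(s-s_2)}$ for $s\ge s_2$. It suffices to treat $s,s'$ within each of four intervals.

On $[-1,0]$, use $B_1\le C$ and $\langle x\rangle\asymp\langle z\rangle$.

On $[0,s_1]$, we have $D_xb=-A+AD_xm$. By Lemma 8 and Theorem 11(a), the vector $\zeta=(e^{-s}\langle z\rangle)^{-A}\xi$ satisfies $|\zeta|\asymp|\xi|_x$ and $|\dot\zeta|\le C\langle x\rangle^{-1}|\zeta|$. The coefficient has a bounded integral.

On $[s_2,\infty)$, the Euclidean norm of $\xi$ grows by a bounded factor. It is comparable to $|\xi|_x$ within a factor $L^C$.

On $[s_1,s_2]$, let $(\eta,\omega)\in\mathbb R^d\times\mathbb R$ solve
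$$\dot\eta=-\frac{D_xW\,\eta+\omega\,\partial_sW}{P},\qquad\dot\omega=\frac{\nabla P\cdot\eta+\omega\,\partial_sP}{P},$$
with value $(\xi(s),0)$ at the initial time. Since $b=-W/P$,
$$\dot\eta-\dot\omega\,b=D_xb\,\eta+\omega\,\partial_sb.$$
Along the trajectory, $\dot b=\partial_sb+D_xb\,b$. Thus $\eta-\omega b$ solves the linearized equation, and so $\xi=\eta-\omega b$.

By Lemma 9(a), there is $H=L^C$ with $|\nabla P\cdot\eta|\le HP|\eta|_x$. Lemma 9(b) and the bound on $\frac d{ds}\log\langle x\rangle$ give, almost everywhere,
$$\frac d{ds}|\eta|_x\le C|\eta|_x+C\sigma|\omega|,\qquad\frac d{ds}|\omega|\le H|\eta|_x+\beta|\omega|.$$
By Theorem 11(b), $\sigma H\le L^C/\langle z\rangle\le C$. Hence $E=|\eta|_x+|\omega|/H$ satisfies $\dot E\le CE$, with $C$ independent of $z$. The interval has length $C\log L$, so $E$ grows by at most a factor $L^C$. Finally, $|\xi|_x\le CHE$ because $|b|_x\le C$. ∎

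**Theorem 13 (Derivative growth).** *Under Assumption 2, the exact FM map $T$ of (2) exists everywhere, is smooth, and pushes $\rho$ to $\pi$. For every multi-index $\lambda$ there is $C_\lambda$ such that*
$$|\partial^\lambda T(z)|\le\big(2+\log\langle z\rangle\big)^{C_\lambda}\langle z\rangle^{-[\lambda]}\qquad(z\in\mathbb R^d).$$

*Proof.* We show by induction on $k\ge1$ that, uniformly in $s$,
$$\big|D_z^kx(s)[\xi_1,\dots,\xi_k]\big|_{x(s)}\le L^{C_k}\prod_{i=1}^k|\xi_i|_z.\tag{14}$$
The case $k=1$ is Proposition 12. For $k\ge2$, $D_z^kx$ vanishes at $s=-1$ and solves the linearized equation with a forcing term. The forcing is a finite sum of expressions
$$D_x^pb\,[D_z^{k_1}x,\dots,D_z^{k_p}x],\qquad p\ge2,\quad k_1+\dots+k_p=k.$$
Variation of constants, Proposition 12, the induction hypothesis and (13) prove (14).

By (12) and (14), the time derivatives of $x$ and of each $D_z^kx$ are at most $L^Ce^{-c(s-s_1)}$ for $s\ge s_1$. Since $s_1\le CL$, the flow converges locally uniformly in $z$, together with all its derivatives. The case $\lambda=0$ now follows from Theorem 11(b). For $\lambda\neq0$, take coordinate vectors in (14), and use $|e_j|_z=\langle z\rangle^{-a_j}$ and $\langle T(z)\rangle\le L^C$. ∎

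### 5.4. Convergence analysis of the FM-QMC estimator

**Theorem 14 (Convergence rate of exact FM-QMC).** *Let $f$ and $\pi$ satisfy Assumptions 1 and 2. Let $T$ be the exact FM map of (2), with any $\nu>0$. Then $f\circ T\circ G$ satisfies Owen's boundary growth condition. For any RQMC point set, the FM-QMC estimator is unbiased, and*
$$\Big(\mathbb E\big|\hat I_n(f\circ T\circ G)-\mu\big|^2\Big)^{1/2}\le C\,\frac{(\log n)^C}{n}.$$

*Proof.* Theorem 13 verifies Assumption 3 and $T_\#\rho=\pi$. Apply Theorem 7. ∎

Now replace $b$ by a measurable approximation $\hat b$ with
$$|\hat b(s,x)-b(s,x)|_x\le\varepsilon\tag{15}$$
for all $x$ and all times used. When $A=I$, this corresponds in the original variables to $|\hat v-v|\le C\varepsilon(1+|x|)/(1-t)$.

**Theorem 15 (Learned field and numerical solver).** *Under Assumptions 1 and 2, fix an explicit Runge–Kutta method of order $p$. There are constants $C_0,C$ with the following property. Put $S=C_0\log n$. Starting from $G(\Pi u^{(i)})$, apply the method to $\hat b$ with $N$ equal steps on each of $[-1,0]$ and $[0,S]$, and call the result $\hat x_i$. If $N^{-1}+\varepsilon\le(\log n)^{-C}$, then*
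$$\Big(\mathbb E\Big|\frac1n\sum_{i=1}^nf(\hat x_i)-\mu\Big|^2\Big)^{1/2}\le(\log n)^C\big(n^{-1}+N^{-p}+\varepsilon\big).$$

*Proof.* We first bound the local errors. Use Lemma 8 where it applies and Lemma 9(a) elsewhere. For all $x$, all $s\le S$ and $i+|\lambda|\le p+1$, this gives
$$\langle x\rangle^{[\lambda]-a_j}|\partial_s^i\partial^\lambda b_j(s,x)|\le S^C.$$
Consider a step of length $\Delta\le S^{-C}$ from a point $y$, in the coordinates $\langle y\rangle^{-A}(x-y)$. Runge–Kutta methods commute with this affine change. On a ball of fixed small radius, the field and its derivatives are bounded by $S^C$. The stages and the exact solution remain in that ball. By Taylor's theorem the local error is at most $S^C\Delta^{p+1}$. Replacing $b$ by $\hat b$ changes the step by at most $C\Delta\varepsilon$; this uses only (15) and the Lipschitz bound for $b$. The local errors, each measured in the local norm, therefore sum to at most
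$$\delta=S^C(N^{-p}+\varepsilon).$$

Next fix $z=G(\Pi u)$, so that $L\le C\log n$ by Proposition 6. Let $\tilde x$ follow the exact flow during each step and jump to the next numerical value at its end. Put
$$E(s)=\sup_{r\le s}|\tilde x(r)-x(r)|_{x(r)}.$$
As long as $E(s-)\le\varrho$, linearization around $x(s)$, Proposition 12 and (13) give
$$E(s)\le H\big(\delta+E(s-)^2\big),\qquad H=L^C.$$
By hypothesis, $\delta\le\min\{\varrho/(4H),\,1/(16H^2)\}$. Then $E(s-)\le4H\delta$ implies $E(s)\le2H\delta$. Continuity between the jumps yields $E(S)\le2H\delta$.

For large $C_0$ we have $S\ge s_1$, and (12) gives $|x(S)-T(z)|\le1/n$. Hence $|\tilde x(S)-T(z)|\le L^C\delta+1/n\le1$. On the unit ball around $T(z)$ we have $|\nabla f|\le L^C$. Comparison with $\hat I_n(h\circ\Pi)$ in Theorem 7 finishes the proof. ∎

In particular, if $\varepsilon\le1/n$, then $O(n^{1+1/p})$ velocity evaluations achieve the rate of Theorem 14.

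## 6. A lower bound for Gaussian and logistic sources

Now let $d=2$, and use the straight-line interpolation. Let $Z_1,Z_2$ be independent with a common density that is positive, even, nonincreasing on $[0,\infty)$, and $C^1$ with bounded derivative. Suppose that, for some $\gamma>0$,
$$-\log\mathbb P(Z_1>\zeta)\asymp\zeta^\gamma\qquad(\zeta\to\infty).\tag{16}$$
The logistic source has $\gamma=1$, and the Gaussian source has $\gamma=2$. In this section $G$ is the coordinatewise quantile map, as in [10, 11]. The target is
$$\pi_\epsilon=\tfrac12N\big(0,\operatorname{diag}(1,\epsilon^2)\big)+\tfrac12N\big(0,\operatorname{diag}(\epsilon^2,1)\big),\qquad0<\epsilon<1.$$

**Lemma 16.** *The exact FM map $T$ exists everywhere. It commutes with the exchange of coordinates, and $T_1(z)\ge T_2(z)$ when $z_1\ge z_2$. For each $K\ge1$ there are $\epsilon_0,\zeta_0>0$ such that, for $\epsilon\le\epsilon_0$ and $\zeta\ge\zeta_0$,*
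$$\max\{T_1(z),T_2(z)\}\ge K\epsilon\,\zeta^{\gamma/2}\qquad\text{for all }z\in[\zeta,\infty)^2.$$

*Proof.* By Bayes' formula, the velocity is $C^1$ for $0\le t<1$. Divide the trajectory by $t$, and use $\sigma=(1-t)/t$ as time, so that the interpolation becomes $X+\sigma Z$. For $r\in\{1,\epsilon\}$ and an independent standard normal variable $\xi$, define
$$\phi_r(x)=x^{-1}\,\mathbb E[\sigma Z_1\mid r\xi+\sigma Z_1=x].$$
Both summands have even, unimodal densities, so both conditional means have the sign of $x$. Therefore $0\le\phi_r\le1$. If $\vartheta$ is the posterior probability of the first component, the flow satisfies
$$\sigma\frac{d\log|x_1|}{d\sigma}=\vartheta\phi_1(x_1)+(1-\vartheta)\phi_\epsilon(x_1),\qquad\sigma\frac{d\log|x_2|}{d\sigma}=\vartheta\phi_\epsilon(x_2)+(1-\vartheta)\phi_1(x_2).\tag{17}$$
The axes are invariant. As $\sigma$ decreases, $|x_i|$ is nonincreasing, and $|x_i|/\sigma$ is nondecreasing from its initial value $|z_i|$. Thus trajectories do not explode and $T$ exists. Symmetry and uniqueness show that no trajectory crosses the diagonal. This proves the first assertions.

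For $x\ge\sigma$, restricting the denominator in Bayes' formula to $0\le Z_1\le1$ gives
$$\mathbb P(Z_1>y\mid r\xi+\sigma Z_1=x)\le Ce^{x^2/(2r^2)}\,\mathbb P(Z_1>y).$$
Integrate the minimum of this bound and one over $y>0$. By (16),
$$x\phi_r(x)\le C_*\sigma(1+x^2/r^2)^{1/\gamma}\qquad(x\ge\sigma),\tag{18}$$
where $C_*$ depends only on the source.

Let $z\in[\zeta,\infty)^2$ and $R=\zeta^{\gamma/2}$. Then $x_i\ge\sigma\zeta$ at all times. Choose $c_0>0$ with $C_*(2c_0^2)^{1/\gamma}\le\frac12$. For large $\zeta$, (18) gives $\phi_1(x_i)\le\frac12$ whenever $x_i\le c_0R$. By (17), the function
$$\Psi=\log\min(x_1,c_0R)+\log\min(x_2,c_0R)$$
therefore satisfies $\sigma\,d\Psi/d\sigma\le\frac32$ almost everywhere. At $\sigma_0=c_0R/\zeta$ it equals $2\log(c_0R)$. Hence
$$\max(x_1,x_2)\ge c_0R\,(\sigma/\sigma_0)^{3/4}\qquad(\sigma\le\sigma_0).$$

For small $\epsilon$, put $\sigma_1=\sigma_0(2K\epsilon/c_0)^{4/3}\le\sigma_0$. At this time one coordinate is at least $2K\epsilon R$. Once that coordinate falls below $2K\epsilon R$, (17) and (18) give $dx_i/d\sigma\le C_*(5K^2)^{1/\gamma}\zeta$. Its further decrease is therefore at most
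$$C_*(5K^2)^{1/\gamma}\zeta\sigma_1=C_K\epsilon^{4/3}R.$$
This is at most $K\epsilon R$ when $\epsilon$ is small enough. ∎

Next consider a $(0,J,2)$-net in base 2 with nested uniform scrambling. It has $n=2^J$ points, one in each dyadic rectangle of area $1/n$. The first two Sobol' coordinates give such a net. The following lemma is a case of Owen's Haar analysis [2]. We call a function *additive* if it has the form $h_1(u_1)+h_2(u_2)$.

**Lemma 17.** *Let $k=\lceil J/2\rceil$. For every $h\in L^2((0,1)^2)$,*
$$\operatorname{Var}\hat I_n(h)\ge\frac1n\sum_Q d_Q(h)^2,$$
*where $Q$ ranges over the dyadic squares of side $2^{-k}$, and $d_Q(h)$ is the $L^2(Q)$ distance from $h$ to the additive functions.*

*Proof.* Expand $h$ in the orthonormal tensor Haar basis. Exchanging the two halves of a dyadic interval in one coordinate preserves the law of the scrambled net. For any two distinct basis functions, some such exchange negates one and fixes the other. Their sample averages are therefore uncorrelated.

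A basis function supported in a dyadic rectangle of area at most $1/n$ meets at most one point, so its sample average has variance $1/n$. The products of two nonconstant Haar functions supported in $Q$ are of this type. They span the orthogonal complement of the additive functions in $L^2(Q)$. ∎

**Theorem 18 (Loss of the QMC rate).** *For every source as above and every $\eta>0$, there is $\epsilon_0>0$ with the following property. For each fixed $\epsilon\le\epsilon_0$, the exact FM-QMC estimator of $\mathbb E_{\pi_\epsilon}[X_1]$, computed with a scrambled $(0,J,2)$-net, has RMSE at least $n^{-3/4-\eta}$ for all sufficiently large $n=2^J$.*

*Proof.* We may assume $\eta<\frac14$. Let $h=T_1\circ G$ and $g=(T_1-T_2)\circ G$. By Lemma 16, $g(u_1,u_2)=h(u_1,u_2)-h(u_2,u_1)$, and $g\ge0$ where $u_1\ge u_2$. Under the uniform measure, $g$ has law $N(0,1+\epsilon^2)$.

Choose a power of two $\delta\asymp n^{-\eta}$, and define $\zeta$ by $\mathbb P(Z_1>\zeta)=\delta$. Let
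$$\mathcal E=\{u\in(1-\delta,1)^2:|g(u)|\le1\}.$$
For large $n$, Lemma 16 shows that both coordinates of $T\circ G$ exceed $K\epsilon\zeta^{\gamma/2}/2$ on $\mathcal E$. Each mixture component has a coordinate with standard deviation $\epsilon$. Since the transport is exact,
$$|\mathcal E|\le\exp(-K^2\zeta^\gamma/8)\le\delta^{cK^2},$$
where $c$ depends only on the source. Fix $K$ with $cK^2\eta\ge2$, and take $\epsilon_0$ from Lemma 16. Then $|\mathcal E|=O(n^{-2})$.

There are $\delta2^k$ dyadic squares $Q$ of side $2^{-k}$ on the diagonal of the corner square. Divide one of them into $J\times J$ equal cells. Let $g_{ij}$ be the mean of $g$ on the cell with $u_1$-index $i$ and $u_2$-index $j$.

Antisymmetry gives $g_{jj}=0$. Each cell has area of order $1/(nJ^2)$, which is much larger than $|\mathcal E|$, so $g_{j+1,j}\ge\frac12$. Jensen's inequality and $\int e^{g^2/8}\le C$ give $|g_{1J}|\le C\sqrt J$. Therefore, for large $n$,
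$$D(g):=\sum_{j=1}^{J-1}g_{j+1,j}+g_{1J}-\sum_{j=1}^Jg_{jj}\ge\frac J4.$$

The functional $D$ has one positive and one negative cell in each row and column, so it annihilates additive functions. Its squared norm on $L^2(Q)$ is $2J^34^k$. Since $d_Q(g)\le2d_Q(h)$, we obtain $d_Q(h)^2\ge4^{-k}/(128J)$. Lemma 17 now yields
$$\operatorname{Var}\hat I_n(h)\ge\frac{\delta\,2^{-k}}{128\,Jn}\ge c\,\frac{n^{-3/2-\eta}}{\log n}.$$
For large $n$ this exceeds $n^{-3/2-2\eta}$. ∎

The example extends to Sobol' nets in every dimension $d\ge2$ by appending independent coordinates, since the flow then decouples. It does not conflict with [10, 11], which concern reweighted estimators built from a fixed network. On the same target $\pi_\epsilon$, with the same points and the same straight-line interpolation, Theorem 14 gives RMSE $n^{-1}(\log n)^{O(1)}$ for every multivariate Student source.

## 7. Conclusions

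The choice of source determines whether exact Flow Matching preserves the QMC rate. Gaussian and logistic sources lose it already for the mean of a mixture of two Gaussians. The heavy-tailed sources (2) preserve it for every target satisfying Assumption 2, without importance weights. For these sources, solver and velocity errors enter the final bound linearly, up to logarithmic factors.

The results are asymptotic for a fixed target. We have not tracked how the constants and the powers of $\log n$ depend on the dimension, and deep barriers between modes make the constants large. Theorem 15 assumes a weighted uniform bound on the velocity error, which is stronger than a small training loss. Quantifying the dependence on dimension, and replacing (15) by a mean square condition, remain open.
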